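\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.8cm]{geometry}
\setlist[enumerate]{label={\bf(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Inexact Boosted Difference of Convex Algorithm\\ under Nonsummable and Persistent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, Mordukhovich, Santos, and Souza proved that the accumulation points of their Inexact nonmonotone Boosted Difference of Convex Algorithm (InmBDCA) are critical when the errors are summable. We extend this theorem to errors that need not be summable or even tend to zero, and we double the admissible relative tolerance. If the iterates are bounded and the errors are asymptotically at most $e$, then every accumulation point is $\omega(e)$-critical. Here $\omega(e)=o(e^{1/2})$ for semialgebraic or definable components, and $\omega(e)=o(e^{(r-n)/(2r-2)})$ for piecewise $C^r$ components on $\R^n$ with $r\ge n\ge2$. Both exponents are optimal, and both components may be nondifferentiable. We also determine exactly which error sequences guarantee criticality for bounded iterates on arbitrary DC programs: the vanishing ones if $n\le2$, and the summable ones if $n\ge3$. An iteration-complexity bound that does not involve the accumulated error is obtained as well.
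\end{abstract}

\section{Introduction}

This paper concerns the minimization of a {\em Difference of Convex} (DC) function $\phi=g-h$, with both components possibly {\em nondifferentiable}, by an algorithm whose computational errors {\em do not die out}.

The basic method for such problems is the DC Algorithm (DCA); see \cite{PL}. The Boosted DC Algorithm of \cite{AFV,AV} adds a linesearch along the DCA direction. Ferreira, Santos, and Souza \cite{FSS} adapted it to nondifferentiable $g$ by letting the linesearch increase the objective by an amount $\nu_k$. The Inexact nonmonotone Boosted DC Algorithm (InmBDCA) of Ferreira, Mordukhovich, Santos, and Souza \cite{FMSS} also accepts $\varepsilon_k$-subgradients of $h$ and solves each subproblem up to a relative tolerance $\theta$. The main result of \cite{FMSS} is that all accumulation points are {\em critical}. It assumes that $\theta<\sigma/2$, where $\sigma$ is the modulus of strong convexity, that $\sum_k\varepsilon_k<\infty$, and that $(\nu_k)$ is either summable or tied to the progress of the iterates.

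A computation in fixed precision does not have summable errors. Nevertheless, summability is also behind the adaptive inexact DCA of \cite{KKMTV}, whose errors are dominated by the squared steps, and a stronger condition is used in the framework of \cite{SJCZ}. The nonsummable results in \cite[Section~7]{FMSS} and \cite{GS} control only the {\em best} iterate. They leave open whether small errors can slowly raise the objective and then release it in a large step, infinitely often.

We determine the size of this effect. Our main result, Theorem~\ref{main}, applies to every $\theta<\sigma$. It says that if the iterates are bounded and $\limsup_k(\varepsilon_k+\nu_k)\le e$, then {\em every} accumulation point is $\omega(e)$-critical, where, as $e\downarrow0$,
\[
\omega(e)=\begin{cases}
o(1)&\text{for arbitrary components if }n\le2,\\
o\big(e^{(r-n)/(2r-2)}\big)&\text{for piecewise $C^r$ components with }r\ge n\ge2,\\
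o(e^{1/2})&\text{for semialgebraic, analytic, or definable components},\\
O(e)&\text{for piecewise linear-quadratic components.}
\end{cases}
\]
In all four cases, summability can thus be replaced by convergence to zero. We show that {\em none of these exponents can be increased}, and that boundedness, the condition $r\ge n$, and the threshold $\sigma$ are all needed. For arbitrary DC programs in dimension $n\ge3$, we prove that summability is {\em necessary}: each nonsummable positive error sequence admits a bounded run with a noncritical accumulation point.

Several ideas come from earlier work. Perturbed gradient-type methods were localized through their nearly critical values by Solodov and Zavriev \cite{SZ}, and Sard-type conditions are a standard way to handle vanishing perturbations \cite{BHS}. The closest result that we know is due to Bolte, Le, Moulines, and Pauwels \cite{BLMP}. They bound the fluctuations of the biased subgradient method on a semialgebraic function by a problem-dependent power of the bias. Our exponents concern the DC criticality gap, are explicit and optimal for entire classes of problems, and cover data that are not definable. The piecewise smooth estimate extends Yomdin's quantitative Sard theorem \cite{Y} to approximate DC criticality and follows his method of polynomial approximation. Qualitative nonsmooth Sard theorems appear in \cite{BDD,PZ}. The other three estimates are deduced by duality from theorems of Bates \cite{B}, Kurdyka \cite{K}, and Robinson \cite{R}. Our counterexamples build on Whitney's function that is nonconstant on an arc of critical points \cite{W35}.

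Section~\ref{s2} collects the tools that we use, and Section~\ref{s3} states the problem. Section~\ref{s4} recalls the algorithm and strengthens its descent estimate. Nearly critical values are measured in Section~\ref{s5}. Sections~\ref{s6} and~\ref{s7} contain the convergence and complexity results, whose sharpness is proved in Section~\ref{s8}. Section~\ref{s9} lists the remaining questions.

\section{Preliminaries from Convex Analysis and Geometry}\label{s2}

For a convex function $f:\R^n\to\R$ with conjugate $f^*$, put
\[
E_f(x,w):=f(x)+f^*(w)-\langle w,x\rangle\ge0 .
\]
The {\em $t$-subdifferential} is $\partial_tf(x)=\{w: E_f(x,w)\le t\}$, and $\partial f=\partial_0f$. If $f$ is strongly convex with modulus $\sigma$, then $f^*$ is finite, $\nabla f^*=(\partial f)^{-1}$ is Lipschitzian with constant $1/\sigma$, and $E_f(\cdot,w)$ attains its minimum $0$ at $\nabla f^*(w)$; see \cite[Proposition~12.60]{RW}. Consequently,
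\begin{align}
E_f(x,w)&\ge\tfrac\sigma2\|x-\nabla f^*(w)\|^2,\label{low}\\
E_f(x,w)&\le E_f(x,\xi)+\langle\nabla f^*(\xi)-x,w-\xi\rangle+\tfrac1{2\sigma}\|w-\xi\|^2,\label{up}\\
E_f(x,w)&\le\tfrac1{2\sigma}\dist(w,\partial f(x))^2.\label{ball}
\end{align}

A continuous function $f$ is {\em piecewise $C^r$}, for an integer $r\ge1$, if there are $C^r$ functions $f_1,\dots,f_m$ on $\R^n$ with $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$. Sums of finite maxima of $C^r$ functions are examples. The next fact follows from \cite[Proposition~4.3.1]{S}.

\begin{proposition}\label{pieces}
If $f$ is convex and piecewise $C^1$, then $\partial f(y)$ is the convex hull of some of the gradients $\nabla f_i(y)$ with $f_i(y)=f(y)$.
\end{proposition}

We call functions {\em tame} if their restrictions to all closed balls are definable in one o-minimal structure on the real field \cite{D}. This covers semialgebraic functions, real analytic functions, and their finite maxima. The following statement is a standard consequence of definable choice and $C^1$ cell decomposition \cite[Chapters~6 and~7]{D}.

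\begin{proposition}\label{curves}
For each semialgebraic family of sets $S\subset\R\times\R^d$ there is $N$ with the following property. The projection of any member $S$ onto $\R$ is a union of at most $N$ points and open intervals, and on each of these intervals there is a $C^1$ mapping $z$ with monotone coordinates such that $(v,z(v))\in S$.
\end{proposition}

We need three known results on critical values.

\begin{proposition}\label{known}
Let $F:\R^n\to\R$ have a Lipschitzian gradient, let $Z:=\{w:\nabla F(w)=0\}$, and let $Y\subset\R^n$ be compact.
\begin{enumerate}
\item {\rm\cite{B}} If $n\le2$, then $F(Z)$ has Lebesgue measure zero.
\item {\rm\cite{K}} If $F$ is tame, then $F(Z\cap Y)$ is finite. For each $v\in\R$ there are $\tau>0$ and a continuous concave increasing function $\psi$ on $[0,\tau)$, of class $C^1$ on $(0,\tau)$ and with $\psi(0)=0$, such that $\psi'(|F(w)-v|)\|\nabla F(w)\|\ge1$ whenever $w\in Y$ and $0<|F(w)-v|<\tau$.
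\item {\rm\cite{R}} If $\nabla F$ is piecewise affine, then there is $C$ such that $\dist(w,Z)\le C\|\nabla F(w)\|$ whenever $\|\nabla F(w)\|$ is sufficiently small.
\end{enumerate}
\end{proposition}

The last tools serve only for the counterexamples. An {\em $s$-arc} is a mapping $\gamma:[0,1]\to\R^n$ such that, for some $A\ge1$,
\[
A^{-1}|t-t'|^{1/s}\le\|\gamma(t)-\gamma(t')\|\le A|t-t'|^{1/s}\quad\text{for all }t,t'.
\]
Its image has Hausdorff dimension $s$.

\begin{proposition}\label{ext}
Let $X\subset\R^n$ be compact, let $f:X\to\R$, and let $J:X\to\R^n$.
\begin{enumerate}
\item {\rm\cite[Section~4]{A}} The space $\R^n$ contains an $s$-arc for every $s\in(1,n)$.
\item {\rm\cite{W34,Gl}} Suppose that $|f(x')-f(x)-\langle J(x),x'-x\rangle|\le A\|x'-x\|^2$ and $\|J(x')-J(x)\|\le A\|x'-x\|$ on $X$. Then $f$ has an extension to $\R^n$ whose gradient equals $J$ on $X$ and is Lipschitzian with a constant depending only on $n$ and $A$.
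\item {\rm\cite{W34}} If $|f(x')-f(x)|\le A\|x'-x\|^s$ on $X$ and $1\le m<s$ is an integer, then $f$ has a $C^m$ extension whose gradient vanishes on $X$.
\end{enumerate}
\end{proposition}

\section{Problem Statement and Discussions}\label{s3}

We study the DC program
\begin{equation}\label{P}
\min\ \phi(x):=g(x)-h(x),\qquad x\in\R^n,
\end{equation}
under the {\em standing assumptions} of \cite{FMSS}:
\begin{itemize}
\item[(H1)] $g,h:\R^n\to\R$ are strongly convex with modulus $\sigma>0$;
\item[(H2)] $\bar\phi:=\inf\phi>-\infty$.
\end{itemize}

\begin{definition}
For $t\ge0$, a point $x$ is {\sc $t$-critical} for \eqref{P} if $\partial_tg(x)\cap\partial_th(x)\ne\varnothing$, and {\sc critical} if it is $0$-critical. The {\sc criticality gap} at $x$ is
\[
G(x):=\inf_{w}\max\{E_g(x,w),E_h(x,w)\}.
\]
\end{definition}

This is the notion of approximate criticality used in \cite[Proposition~13]{FMSS}. It is closely related to the {\em Toland dual} $F:=h^*-g^*$, which has a Lipschitzian gradient by (H1).

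\begin{lemma}\label{dual}
The function $G$ is lower semicontinuous, and $x$ is $t$-critical if and only if $G(x)\le t$. For each compact set $B$ there is a compact set $Y$ such that, whenever $x\in B$ and $G(x)\le t\le1$, some $w\in Y$ satisfies
\[
|\phi(x)-F(w)|\le t\quad\text{and}\quad\|\nabla F(w)\|^2\le8t/\sigma.
\]
\end{lemma}
\begin{proof}
If $E_h(x,w)\le t$, then $\|w\|\le\max_{\|u\|\le1}h(x+u)-h(x)+t$. This bound and the continuity of $E_g,E_h$ show that the infimum defining $G$ is attained and that $G$ is lower semicontinuous. The bound also provides $Y$. For $w\in\partial_tg(x)\cap\partial_th(x)$, we have $\phi(x)-F(w)=E_g(x,w)-E_h(x,w)\in[-t,t]$. By \eqref{low}, both $\nabla g^*(w)$ and $\nabla h^*(w)$ lie within $\sqrt{2t/\sigma}$ of $x$.
\end{proof}

\section{Inexact Boosted DC Algorithm}\label{s4}

The following is Algorithm~2 of \cite{FMSS}, with the range of $\theta$ enlarged from $[0,\sigma/2)$ to $[0,\sigma)$.

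\medskip\hrule
\begin{algorithm}[InmBDCA]\
\begin{description}
\item[Step 1.] Fix $\rho>0$, $\beta\in(0,1)$, $\theta\in[0,\sigma)$, numbers $\varepsilon_k\ge0$, and $x^0\in\R^n$. Put $k:=0$.
\item[Step 2.] Find $w^k\in\partial_{\varepsilon_k}h(x^k)$, $y^k\in\R^n$, and $\xi^k\in\partial g(y^k)$ with $\|w^k-\xi^k\|\le\theta\|d^k\|$, where $d^k:=y^k-x^k$. Stop if $d^k=0$.
\item[Step 3.] Select $\nu_k\ge0$ and a trial step $\bar\lambda_k\ge0$. Let $\lambda_k$ be the first of $\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots$ with
\begin{equation}\label{LS}
\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2+\nu_k.
\end{equation}
\item[Step 4.] Put $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one, and return to Step~2.
\end{description}
\end{algorithm}
\hrule\medskip

Step~2 can always be carried out with $\xi^k=w^k$, and Step~3 terminates if $\nu_k>0$. If the algorithm stops, then $x^k$ is $\varepsilon_k$-critical. We therefore consider infinite sequences, which we call {\em runs}. Any $\lambda_k\ge0$ satisfying \eqref{LS}, including $\lambda_k=0$, can occur in a run, since it may be taken as the trial step. We write
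\[
\mu:=1-\theta/\sigma\in(0,1].
\]
The next estimate differs from \cite[Proposition~15]{FMSS} in two ways: it holds for all $\theta<\sigma$, and it controls the criticality gap in addition to $\|d^k\|$.

\begin{proposition}\label{descent}
Every run satisfies
\[
\phi(x^{k+1})\le\phi(x^k)-\frac\mu4\max\{G(x^k),2\sigma\|d^k\|^2\}+\frac{3\varepsilon_k}\mu+\nu_k.
\]
\end{proposition}
\begin{proof}
We omit the index $k$. Put $D:=E_g(x,\xi)=g(x)-g(y)+\langle\xi,d\rangle$, so that $D\ge\frac\sigma2\|d\|^2$ by \eqref{low}. For $p:=\nabla h^*(w)$, inequality \eqref{low} gives $\|x-p\|\le\sqrt{2\varepsilon/\sigma}$ and
\begin{align*}
h(y)-h(x)-\langle w,d\rangle&=E_h(y,w)-E_h(x,w)\ge\tfrac\sigma2\|d+x-p\|^2-\varepsilon\\
&\ge\tfrac\sigma2\|d\|^2-\sqrt{2\sigma\varepsilon}\,\|d\|-\varepsilon\ge\tfrac\theta2\|d\|^2-2\varepsilon/\mu.
\end{align*}
The last step uses $\sqrt{2\sigma\varepsilon}\|d\|\le\frac{\mu\sigma}2\|d\|^2+\varepsilon/\mu$. Since $\langle\xi-w,d\rangle\le\theta\|d\|^2$, we obtain
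\[
\phi(x)-\phi(y)\ge D-\tfrac\theta2\|d\|^2-2\varepsilon/\mu\ge\mu D-2\varepsilon/\mu.
\]
By \eqref{up}, we have $E_g(x,w)\le D+\frac32\sigma\|d\|^2\le4D$. Hence $\max\{G(x),2\sigma\|d\|^2\}\le4D+\varepsilon$. It remains to apply \eqref{LS} and the inequality $2/\mu+\mu/4\le3/\mu$.
\end{proof}

Besides summable sequences $(\nu_k)$, called strategy (A2), the paper \cite{FMSS} considers two adaptive strategies. We use them in the following form, where (A1) includes the corresponding rule of \cite{FMSS} with $\Delta_{\min}>0$:
\begin{itemize}
\item[\bf(A1)] $\nu_{k+1}\le(1-\Delta)\max\{0,\phi(x^k)-\phi(x^{k+1})+\nu_k+\varepsilon_k\}$ for a fixed $\Delta\in(0,1]$;
\item[\bf(A3)] $\nu_k=o(\|d^k\|^2)$.
\end{itemize}
The {\em error} of iteration $k$ is
\[
e_k:=\varepsilon_k+\nu_k\ \text{ in general},\qquad e_k:=\varepsilon_k\ \text{ if (A1) or (A3) is used}.
\]
Put $c:=\mu/4$ in general, $c:=\Delta^2\mu/4$ under (A1), and $c:=\mu/8$ under (A3). One inequality then covers all the strategies.

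\begin{proposition}\label{merit}
For every run there are numbers $V_k,R_k$ and an index $k_0$ such that, for $k\ge k_0$,
\begin{equation}\label{V}
V_{k+1}\le V_k-cR_k+3e_k/\mu,\qquad 0\le V_k-\phi(x^k)\le R_k,\qquad R_k\ge\max\{G(x^k),2\sigma\|d^k\|^2\}.
\end{equation}
We may take $V_k=\phi(x^k)$ except under {\rm(A1)}, and $k_0=0$ except under {\rm(A3)}.
\end{proposition}
\begin{proof}
Let $R_k^0$ be the maximum in \eqref{V}. In the general case, take $R_k:=R_k^0$ and use Proposition~\ref{descent}. The same choice works under (A3), where eventually $\nu_k\le\mu R_k^0/8$. Under (A1), put
\[
T_k:=\phi(x^k)-\phi(x^{k+1})+\nu_k+3\varepsilon_k/\mu\ge\mu R^0_k/4.
\]
Then $\nu_{k+1}\le(1-\Delta)T_k$, and so $V_k:=\phi(x^k)+(1+\Delta)\nu_k$ satisfies
\[
V_{k+1}\le V_k-\Delta\nu_k-\Delta^2T_k+3\varepsilon_k/\mu.
\]
This gives \eqref{V} with $R_k:=R_k^0+2\nu_k$.
\end{proof}

\section{The Measure of Nearly Critical Values}\label{s5}

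For a compact set $B\subset\R^n$ and $t\ge0$, define
\[
W_B(t):=\{\phi(x):x\in B,\ G(x)\le t\}+[-t,t],
\]
and let $\Omega_B(t)$ be the Lebesgue measure of this set. By the lower semicontinuity of $G$, the set $W_B(t)$ is compact and equals $\bigcap_{t'>t}W_B(t')$. Thus $\Omega_B$ is finite, nondecreasing, and right-continuous. The next result is a {\em quantitative Sard theorem} for DC programs.

\begin{theorem}\label{sard}
For every compact set $B$, the following estimates hold as $t\downarrow0$.
\begin{enumerate}
\item If $n\le2$, then $\Omega_B(t)=o(1)$.
\item If $g,h$ are piecewise $C^r$ with $r\ge n\ge2$, then $\Omega_B(t)=o(t^{(r-n)/(2r-2)})$.
\item If $g,h$ are tame, then $\Omega_B(t)=o(t^{1/2})$.
\item If $g,h$ are piecewise linear-quadratic, then $\Omega_B(t)=O(t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $Y$ from Lemma~\ref{dual}, and put $Y_t:=\{w\in Y:\|\nabla F(w)\|^2\le8t/\sigma\}$. For $t\le1$ we have $W_B(t)\subset F(Y_t)+[-2t,2t]$. The compact sets on the right decrease to $F(Y_0)$ as $t\downarrow0$, so (i) follows from Proposition~\ref{known}(i).

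In (iii), the function $F$ is tame, because for $w$ in a ball the suprema defining $g^*(w)$ and $h^*(w)$ are attained in a fixed ball. Hence $F(Y_0)$ is finite. If it is empty, then so is $Y_t$ for small $t$. Otherwise, $\chi(w):=\dist(F(w),F(Y_0))$ tends to zero uniformly on $Y_t$. Apply Proposition~\ref{known}(ii) at the value in $F(Y_0)$ nearest to $F(w)$. Since $\chi\psi'(\chi)\le\psi(\chi)$ by concavity, we get
\[
\chi(w)\le\psi(\chi(w))\|\nabla F(w)\|=o(\sqrt t)\quad\text{uniformly for }w\in Y_t.
\]
This proves (iii).

In (iv), the function $F$ is piecewise linear-quadratic by \cite[Theorem~11.14]{RW}. By Proposition~\ref{known}(iii), each $w\in Y_t$ is within $O(\sqrt t)$ of a zero of $\nabla F$. Since $\nabla F$ is Lipschitzian, $F(w)$ is within $O(t)$ of one of finitely many critical values.

It remains to prove (ii). By (i), we may assume that $r\ge3$. Let $g_1,\dots,g_m$ and $h_1,\dots,h_m$ be the pieces, let $\Sigma$ be the unit simplex of $\R^m$, and let $t\in(0,1/2]$. The constants $C,C'$ below depend only on the problem and on $B$.

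\smallskip
{\em Multipliers.} Let $x\in B$ and $w\in\partial_tg(x)\cap\partial_th(x)$. The point $y:=\nabla g^*(w)$ satisfies $\|x-y\|^2\le2t/\sigma$. By Proposition~\ref{pieces}, we can write $w=\sum_ia_i\nabla g_i(y)$ with $a\in\Sigma$, where $g_i(y)=g(y)$ and $\nabla g_i(y)\in\partial g(y)$ whenever $a_i>0$. For these indices,
\[
q_i:=g(x)-g(y)-\langle\nabla g_i(y),x-y\rangle\ge0,\qquad\sum_ia_iq_i=E_g(x,w)\le t.
\]
Taylor's formula gives $|g(x)-g_i(x)-q_i|\le Ct$ for the same indices. Thus $a_i|g(x)-g_i(x)|\le Ct$ for every $i$. Moreover, $g-g_i$ is bounded on $B$. Treating $h$ in the same way, we find $a,b\in\Sigma$ such that
\begin{equation}\label{mult}
\begin{gathered}
|g(x)-g_i(x)|\le\frac{Ct}{a_i+t},\qquad|h(x)-h_i(x)|\le\frac{Ct}{b_i+t}\qquad(i=1,\dots,m),\\
\Big\|\sum_ia_i\nabla g_i(x)-\sum_ib_i\nabla h_i(x)\Big\|\le C\sqrt t.
\end{gathered}
\end{equation}

{\em Polynomial approximation.} For $\ell\in(0,1]$, cover $B$ by $O(\ell^{-n})$ cubes of side $\ell$ that meet $B$, and fix one of them. Let $P_i,Q_i$ be the Taylor polynomials of degree $r$ of $g_i,h_i$ at its center. On the cube, they approximate the values within $\zeta(\ell)\ell^r$ and the gradients within $\zeta(\ell)\ell^{r-1}$. Here $\zeta$ is independent of the cube, and $\zeta(\ell)\to0$ as $\ell\downarrow0$. Put $\delta:=C\sqrt t+2\zeta(\ell)\ell^{r-1}$. Let $S$ consist of all $(v,x,a,b)$ such that $x$ is in the cube, $a,b\in\Sigma$,
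\begin{equation}\label{S1}
v=\sum_ia_iP_i(x)-\sum_ib_iQ_i(x),\qquad\Big\|\sum_ia_i\nabla P_i(x)-\sum_ib_i\nabla Q_i(x)\Big\|\le\delta,
\end{equation}
and, for some $p,q\in\R$ and all $i$,
\begin{equation}\label{S2}
|P_i(x)-p|\le\delta\ell+\frac{Ct}{a_i+t},\qquad|Q_i(x)-q|\le\delta\ell+\frac{Ct}{b_i+t}.
\end{equation}
By \eqref{mult}, each $t$-critical point $x\in B$ in the cube yields an element of $S$, with $p=g(x)$ and $q=h(x)$, such that
\begin{equation}\label{close}
|\phi(x)-v|\le2\delta\ell+2mCt.
\end{equation}

{\em The values in one cube.} Regard the cube, the coefficients of the polynomials, and $C,t,\delta,\ell$ as parameters. Then $S$ belongs to a semialgebraic family that depends only on $n,r,m$. Let $I$ be one of the at most $N$ intervals from Proposition~\ref{curves}, with the curve $v\mapsto(x(v),a(v),b(v))$. Differentiate the equality in \eqref{S1} with respect to $v$. Since $\sum_ia_i'=\sum_ib_i'=0$, we may replace $P_i$ by $P_i-p$ and $Q_i$ by $Q_i-q$ in the terms containing $a_i'$ and $b_i'$. By \eqref{S1} and \eqref{S2},
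\[
1\le\delta\|x'\|+\sum_i\Big(\delta\ell+\frac{Ct}{a_i+t}\Big)|a_i'|+\sum_i\Big(\delta\ell+\frac{Ct}{b_i+t}\Big)|b_i'|.
\]
All the coordinates of the curve are monotone, so integration over $I$ gives
\[
|I|\le(n+2m)\delta\ell+2mCt\log(1+1/t).
\]
Together with \eqref{close}, this shows that one cube contributes at most $C'(\delta\ell+t\log(1/t))$ to $\Omega_B(t)$.

\smallskip
{\em Choice of the scale.} Summation over the cubes gives
\[
\Omega_B(t)\le C'\big(\sqrt t\,\ell^{1-n}+\zeta(\ell)\ell^{r-n}+\ell^{-n}t\log(1/t)\big).
\]
Put $\alpha:=(r-n)/(2r-2)$ and $\ell:=At^{1/(2r-2)}$ with $A>0$ fixed. The first term in parentheses equals $A^{1-n}t^\alpha$. The second is $o(t^\alpha)$, and so is the third because $r>2$. Therefore $\limsup_{t\downarrow0}t^{-\alpha}\Omega_B(t)\le C'A^{1-n}$. Letting $A\to\infty$ completes the proof.
\end{proof}

\section{Convergence Analysis}\label{s6}

We first record that, for summable errors, the larger tolerance requires no additional assumption.

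\begin{proposition}\label{summable}
If $\theta<\sigma$ and $\sum_ke_k<\infty$, then all accumulation points of a run are critical.
\end{proposition}
\begin{proof}
Summing \eqref{V} and using (H2) gives $\sum_kG(x^k)<\infty$. The claim follows from the lower semicontinuity of $G$.
\end{proof}

For nonsummable errors, define
\begin{equation}\label{omega}
\omega_B(e):=\frac2c\left[\Omega_B\Big(\frac{6e}{c\mu}\Big)+\frac{3e}\mu\right],\qquad e\ge0.
\end{equation}
This function is right-continuous and does not depend on $\rho$, $\beta$, or the trial steps. The next lemma rests on the fact that $V_k$ can rise only through nearly critical values.

\begin{lemma}\label{climb}
Let $k_0\le m<N$, and suppose that $x^k\in B$ and $e_k\le e$ for $m\le k<N$. Then:
\begin{enumerate}
\item $V_l\le V_j+\Omega_B(6e/(c\mu))$ whenever $m\le j\le l\le N$;
\item if $\eta>0$ and $\eta\ge\omega_B(e)$, then at most $2(V_m-\bar\phi)/(c\eta)$ indices $k\in[m,N)$ satisfy $R_k>\eta$.
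\end{enumerate}
\end{lemma}
\begin{proof}
Put $b:=3e/\mu$. If $V_j\le v<V_l$, then $V_k\le v<V_{k+1}$ for some $k\in[j,l)$. For this index, \eqref{V} yields $G(x^k)\le R_k\le b/c$ and
\[
0\le v-\phi(x^k)\le R_k+b\le2b/c.
\]
Hence $[V_j,V_l)\subset W_B(2b/c)$, which proves (i).

Let $k_1<\dots<k_p$ be the indices in (ii), and put $j_0:=m$ and $j_i:=k_i+1$. By (i) and \eqref{V},
\[
V_{j_i}\le V_{j_{i-1}}+\Omega_B(2b/c)+b-c\eta\le V_{j_{i-1}}-c\eta/2.
\]
Since $V_{j_p}\ge\bar\phi$, we obtain (ii).
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\theta\in[0,\sigma)$. Consider a run of InmBDCA that eventually stays in a compact set $B$ and satisfies $\limsup_ke_k\le e<\infty$. Then every accumulation point of $(x^k)$ is $\omega_B(e)$-critical, and
\[
\limsup_k2\sigma\|d^k\|^2\le\omega_B(e),\qquad\limsup_k\phi(x^k)-\liminf_k\phi(x^k)\le2\omega_B(e).
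\]
Moreover, as $e\downarrow0$:
\begin{enumerate}
\item $\omega_B(e)=o(1)$ if $n\le2$;
\item $\omega_B(e)=o(e^{(r-n)/(2r-2)})$ if $g,h$ are piecewise $C^r$ with $r\ge n\ge2$;
\item $\omega_B(e)=o(e^{1/2})$ if $g,h$ are tame;
\item $\omega_B(e)=O(e)$ if $g,h$ are piecewise linear-quadratic.
\end{enumerate}
In each of these four cases, if $e_k\to0$ at any speed, then every accumulation point is critical and $(\phi(x^k))$ converges.
\end{theorem}
\begin{proof}
Let $\eta>\omega_B(e)$. By right-continuity, there is $e'>e$ with $\omega_B(e')\le\eta$. Choose $m\ge k_0$ such that $x^k\in B$ and $e_k\le e'$ for all $k\ge m$. Lemma~\ref{climb}(ii) shows that $R_k>\eta$ for only finitely many $k$. Thus $\limsup_kR_k\le\omega_B(e)$. This gives the bound on $d^k$ and, by Lemma~\ref{dual}, the assertion on accumulation points.

Letting $e'\downarrow e$ in Lemma~\ref{climb}(i), we get $\limsup_kV_k-\liminf_kV_k\le\omega_B(e)$. Since $0\le V_k-\phi(x^k)\le R_k$, the bound on the values follows. Assertions (i)--(iv) come from \eqref{omega} and Theorem~\ref{sard}. Each of them implies that $\omega_B(0)=0$, which proves the final statement.
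\end{proof}

\section{Iteration-Complexity Analysis}\label{s7}

The bounds in \cite[Section~7]{FMSS} estimate the time until one good iterate appears, and they grow with the sum of the errors. The next theorem counts {\em all} the bad iterates of an infinite run. It also gives a condition under which the run is automatically bounded.

\begin{theorem}\label{complex}
Let $m\ge k_0$, and suppose that $B:=\{x:\phi(x)\le V_m+1\}$ is bounded. If $e_k\le e$ for $k\ge m$ and $\omega_B(e)\le1$, then $x^k\in B$ for all $k\ge m$. For each positive $\eta\ge\omega_B(e)$,
\[
\#\big\{k\ge m:\ \max\{G(x^k),2\sigma\|d^k\|^2\}>\eta\big\}\le\frac{2(V_m-\bar\phi)}{c\eta}.
\]
\end{theorem}
\begin{proof}
We have $x^m\in B$. If $x^m,\dots,x^{N-1}\in B$, then Lemma~\ref{climb}(i) gives $\phi(x^N)\le V_N\le V_m+1$, so $x^N\in B$. Now apply Lemma~\ref{climb}(ii) for every $N$.
\end{proof}

For instance, let $g,h$ be tame, let $\phi$ have bounded sublevel sets, and fix $x^0$. For all sufficiently small $\eta$, the {\em fixed precision} $\varepsilon_k+\nu_k\le\eta^2$ ensures that all but at most $8(\phi(x^0)-\bar\phi)/(\mu\eta)$ iterates are $\eta$-critical.

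\section{Sharpness of the Results}\label{s8}

Throughout this section, $\sigma,\rho>0$ are arbitrary and $e_k=\varepsilon_k+\nu_k$. Except in Example~\ref{tol}, all the runs have $\xi^k=w^k$, so they are admissible for every $\theta\ge0$.

\begin{example}\label{tol}
No tolerance $\theta>\sigma$ is admissible. Take $h(x)=\frac\sigma2x^2$ and $g(x)=\frac{2\theta-\sigma}2x^2$ on $\R$. For $x^k=(-1)^k$ and $y^k=-x^k$, we have $|h'(x^k)-g'(y^k)|=\theta|d^k|$. With $\lambda_k=0$, this is a run with zero errors that alternates between two noncritical points.
\end{example}

\begin{example}\label{quad}
Let $g=\sigma\|\cdot\|^2$ and $h=\frac\sigma2\|\cdot\|^2$, and suppose that $\max\{\varepsilon_k,\nu_k\}\ge e>0$ for infinitely many $k$. Put $a:=(e/(5\sigma+3\rho))^{1/2}$, and start with $\|x^0\|=a$. At those indices, put $x^{k+1}:=-ax^k/\|x^k\|$. At all others, take the exact step $x^{k+1}=y^k=x^k/2$.

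If $\nu_k\ge e$, a move of the first kind is an extension of the exact step that satisfies \eqref{LS}. If $\varepsilon_k\ge e$, it is obtained with $w^k=2\sigma x^{k+1}$ and $\lambda_k=0$, by \eqref{ball}. Here $G$ is a positive multiple of $\|\cdot\|^2$, so some accumulation point has a gap proportional to $e$. Thus criticality requires $e_k\to0$, and the order in Theorem~\ref{main}(iv) is optimal.
\end{example}

The remaining constructions use the fact that the algorithm can follow any path along which the two subdifferentials are close.

\begin{lemma}\label{path}
Let $e>0$, and let $X$ be a compact set such that $\dist(\partial g(y),\partial h(y))^2\le\sigma e$ for all $y\in X$. There is $\tau>0$ such that Step~2 with $\varepsilon_k=e$ can lead from $x^k=x$ to $y^k=y$ whenever $x,y\in X$ and $0<\|x-y\|\le\tau$. In particular, any path in $X$ can be traversed in finitely many iterations with $\lambda_k=0$.
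\end{lemma}
\begin{proof}
By \eqref{ball}, some $w\in\partial g(y)$ satisfies $E_h(y,w)\le e/2$. These vectors $w$ are bounded, so the functions $E_h(\cdot,w)$ are Lipschitzian on $X$ with a common constant. Hence $E_h(x,w)\le e$ for small $\tau$, and we take $w^k=\xi^k=w$.
\end{proof}

The next lemma turns a slow ascent into a recurring large gap. We write $x_n$ for the last coordinate of $x$ and $u$ for the last unit vector, and we put $\Pi:=\{x:x_n=0\}$.

\begin{lemma}\label{trench}
Let $f\in C^2(\R^n)$ satisfy $\|\nabla f\|\le1/4$ and $\|\nabla^2f\|\le1$. Put $L:=\sigma+1$ and
\begin{equation}\label{gh}
g(x):=\tfrac L2\|x\|^2+|x_n|+\max\{f(x),0\},\qquad h(x):=\tfrac L2\|x\|^2+\max\{f(x),|x_n|\}.
\end{equation}
Then {\rm(H1)} and {\rm(H2)} hold. Suppose that $f(x)\le|x_n|$ and $\|\nabla f(x)\|^2<\sigma e$ along a path from a point of $\Pi$ to a point $z$, where
\[
z_n=2H,\qquad f(z)=H,\qquad0<H\le\min\{1/L,1/(9\rho)\}.
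\]
Then, for $\varepsilon_k\equiv e$ and any $\nu_k\ge0$, there is a periodic run through a point $\hat x$ with $G(\hat x)\ge H/80$. The run stays within distance $4$ of the convex hull of the path.
\end{lemma}
\begin{proof}
Both $g$ and $h$ are finite maxima of $C^2$ functions with Hessians at least $\sigma I$. Also $\phi=\min\{\max\{f,0\},|x_n|\}\ge0$. We describe one period of the run.

Where $f(x)\le|x_n|$, the set $\partial h(x)$ contains $Lx\pm u$ for a suitable sign. The set $\partial g(x)$ contains either this vector or its sum with $\nabla f(x)$. By Lemma~\ref{path}, the run can follow the path to $z$.

The two inequalities imposed on the path also hold near $z$. Hence Step~2 can next produce $y=z-\tau u$ with $\tau>0$ arbitrarily small, and $\phi(y)\to H$ as $\tau\downarrow0$. Extend this step to $\hat x:=z-\frac32Hu$. Condition \eqref{LS} holds because $\phi(\hat x)\le H/2$ and $\frac94\rho H^2\le H/4$.

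Put $v:=\frac H{20}u$. On the segment $[\hat x-v,\hat x+v]$ we have $0<x_n\le0.55H<0.6H\le f(x)$. Therefore $h=\frac L2\|\cdot\|^2+f$ and $g=h+x_n$ near this segment. Adding the inequalities for a common $G(\hat x)$-subgradient of $g$ and $h$ at $\hat x$, we get
\[
2G(\hat x)\ge g(\hat x)-g(\hat x-v)+h(\hat x)-h(\hat x+v)\ge\|v\|-(L+1)\|v\|^2\ge H/40.
\]

From $\hat x$, take the exact step with $\lambda=0$. It leads to the point $y$ with $L\hat x+\nabla f(\hat x)\in\partial g(y)$, and $\|y-\hat x\|\le3/2$. If $y_n\ne0$, the last coordinate of this inclusion gives
\[
|L(y_n-H/2)+\operatorname{sgn}y_n|\le1/2,
\]
which is impossible since $LH\le1$. Thus $y\in\Pi$. Every point of $\Pi$ minimizes $\phi$, and so $\partial h\subset\partial g$ there. By Lemma~\ref{path}, the run can return to its starting point along a segment in $\Pi$.
\end{proof}

We now show that the exponents in Theorem~\ref{main} cannot be increased. The case $r=n=2$ below also excludes any power rate in Theorem~\ref{main}(i).

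\begin{theorem}\label{sharp}
Let $n\ge2$.
\begin{enumerate}
\item For each even $p\ge2$ there are a semialgebraic program \eqref{P} and $C>0$ such that, for every small $e>0$, some run with $\varepsilon_k\equiv e$ has an accumulation point $\hat x$ with $G(\hat x)\ge Ce^{p/(2p-2)}$.
\item For each integer $r\ge n$ there are a piecewise $C^r$ program \eqref{P} and a sequence of levels $e\downarrow0$ such that, at each level, some run with $\varepsilon_k\equiv e$ has an accumulation point $\hat x$ with $G(\hat x)\ge e^{(r-n)/(2r-2)+o(1)}$.
\end{enumerate}
In both cases the numbers $\nu_k\ge0$ are arbitrary, and the runs lie in a compact set independent of $e$.
\end{theorem}
\begin{proof}
For (i), use \eqref{gh} with $f(x):=\kappa x_1^p/(1+x_1^p)$ and a small $\kappa>0$. Take the path on which $x_1$ increases from $0$ to $a$, $x_n=2f(x)$, and the other coordinates vanish. Along it, $\|\nabla f\|\le\kappa pa^{p-1}$. Lemma~\ref{trench} applies when $a$ is a small fixed multiple of $e^{1/(2p-2)}$, and $H\ge\kappa a^p/2$.

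For (ii), fix $s\in(n-1,n)$ and an open ball $U$ centered on $\Pi$. Take an $s$-arc and a hyperplane through its endpoints. Since $s>n-1$, the arc is not contained in the hyperplane. Passing to a subarc and applying a similarity, we obtain an $s$-arc $\gamma$ in $U$ whose endpoints lie in $\Pi$ and whose last coordinate $\gamma_n$ is positive on $(0,1)$. For $\ell\in(0,1]$, define a smooth function by inverse-distance weighting:
\[
S_\ell(x):=\frac{\int_0^1tK(x,t)\,dt}{\int_0^1K(x,t)\,dt},\qquad K(x,t):=\big(\ell^2+\|x-\gamma(t)\|^2\big)^{-n}.
\]

Fix $x\in U$, let $\gamma(t_0)$ be a nearest point of the arc, and put $D:=\ell+\|x-\gamma(t_0)\|$. The constants below do not depend on $x$ or $\ell$. The quantity $\ell+\|x-\gamma(t)\|$ is comparable to $D+|t-t_0|^{1/s}$. Hence $\|\nabla_x^jK(x,t)\|\le C(D+|t-t_0|^{1/s})^{-2n-j}$ for $0\le j\le r$, with a matching lower bound for $j=0$. Since $D$ is bounded and $s<n$, integration gives
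\[
\int_0^1K\,dt\ge C^{-1}D^{s-2n},\qquad\int_0^1|t-t_0|^i\,\|\nabla_x^jK\|\,dt\le CD^{(i+1)s-2n-j}\quad(i=0,1).
\]
With $t_0$ held fixed, the quotient rule yields
\begin{equation}\label{shep}
\|\nabla^j(S_\ell-t_0)(x)\|\le CD^{s-j},\qquad0\le j\le r.
\end{equation}

Let $\chi$ be a smooth function with compact support in $U$ that equals $1$ near the arc. For $\kappa>0$, put $f_\ell:=\kappa\ell^{r-s}\chi\cdot(S_\ell-\frac12)$. We always have $D\ge\ell$, with equality on the arc. Thus \eqref{shep} implies that
\[
\|f_\ell\|_{C^r}\le C\kappa,\qquad\|\nabla f_\ell(\gamma(t))\|\le C\kappa\ell^{r-1},\qquad|S_\ell(\gamma(t))-t|\le C\ell^s.
\]
For small $\ell$, the function $2f_\ell(\gamma(t))-\gamma_n(t)$ is negative on $[0,\frac14]$, where $f_\ell(\gamma(t))<0$. It is negative on $[\frac14,\frac34]$, where $\gamma_n$ has a positive minimum, and it is positive at $t=1$. Stop the arc at the first zero of this function. We obtain a path as in Lemma~\ref{trench}, with $H\ge\kappa\ell^{r-s}/8$ and with $e$ a fixed multiple of $\ell^{2r-2}$. So $H$ is at least a fixed multiple of $e^{(r-s)/(2r-2)}$.

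Carry out this construction for $j=1,2,\dots$ in disjoint balls $U_j$ inside the unit ball, with $s_j\uparrow n$. Choose $\kappa_j$ so that the $j$th function has $C^r$ norm at most $2^{-j-2}$ for every $\ell$. Then choose $\ell_j$ so small that $e\le1/j$ and $H/80\ge e^{(r-s_j)/(2r-2)+1/j}$. The sum $f$ of these functions is of class $C^r$ and satisfies the bounds in Lemma~\ref{trench}. The program \eqref{gh} therefore proves (ii).
\end{proof}

Without additional structure, summability cannot be relaxed at all once $n\ge3$.

\begin{theorem}\label{necessary}
Let $n\ge3$, and let $\varepsilon_k,\nu_k\ge0$ be such that $e_k>0$ for all $k$ and $\sum_ke_k=\infty$. Then there are functions $g,h$ satisfying {\rm(H1)} and {\rm(H2)}, with Lipschitzian gradients and coercive difference, and a bounded run with these errors that has a noncritical accumulation point.
\end{theorem}
\begin{proof}
Let $\gamma$ be a $2$-arc in $\R^n$. Its image $\Gamma$ has empty interior. Pick $q$ with $\dist(q,\Gamma)\ge3$, and put $p:=q-\gamma(0)$. Let $U$ be a closed ball around $q$, of radius at most $1$, on which $|\langle p,x-q\rangle|\le1/8$. Fix a ball $B_0$ of diameter $D$ that contains $U$ and the $1$-neighborhood of $\Gamma$. A small number $a>0$ will be chosen last.

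\smallskip
{\em The iterates.} Put $t_0:=0$. If $t_k<1$, put $t_{k+1}:=\min\{1,t_k+ae_k\}$. If $t_k=1$, call the index $k+1$ {\em special} and put $t_{k+2}:=0$. There are infinitely many special indices because $\sum_ke_k=\infty$.

For the other indices, we choose points $x^k\notin\Gamma$ successively. Write $r_k:=\dist(x^k,\Gamma)=\|x^k-\gamma(\tau_k)\|$ with $\tau_k\in[0,1]$. Taking $x^k$ close enough to $\gamma(t_k)$, we ensure that $r_k$ is at most half of every earlier $r_j$, that $x^k+p\in U$ if $t_k=0$, and that
\begin{equation}\label{near}
\|x^k-\gamma(t_k)\|^2+|\tau_k-t_k|\le\min\{1/8,\,ae_{k-1},\,ae_k\},
\end{equation}
where $e_{-1}:=e_0$. For special $k$, put $x^k:=x^{k+1}+p\in U$. Then $s_k:=\|x^{k+1}-x^k\|\in(0,D]$ for all $k$.

\smallskip
{\em The function.} On the compact set $X:=\Gamma\cup U\cup\{x^k:k\ge0\}$, prescribe
\[
(f,J)(x):=\begin{cases}
(t,\,0)&\text{if }x=\gamma(t),\\
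(\tau_k,\,b_k(x^k-x^{k+1}))&\text{if $x=x^k$ and $k$ is not special},\\
(\frac12+\langle p,x-q\rangle,\,p)&\text{if }x\in U,
\end{cases}
\]
where $b_k:=\min\{1,r_k/s_k\}$. For special $k$, we have $J(x^k)=b_k(x^k-x^{k+1})$ with $b_k:=1$.

Let $x,x'$ be distinct points of $X\setminus U$. By the halving condition, the distances from $x$ and $x'$ to $\Gamma$ are both at most $2\|x-x'\|$. Hence $\|J(x)\|,\|J(x')\|\le2\|x-x'\|$, and the selected nearest points on $\Gamma$ are at most $5\|x-x'\|$ apart. Since $\gamma$ is a $2$-arc, it follows that $|f(x)-f(x')|\le C\|x-x'\|^2$. The data are affine on $U$ and bounded on $X$, and $\dist(U,X\setminus U)\ge1$. Therefore Proposition~\ref{ext}(ii) applies with a constant independent of $a$.

Extend $f$ to $\R^n$, and add a large fixed multiple of $\dist(\cdot,B_0)^2$ to make it coercive. Its gradient still has a Lipschitz constant $\Lambda$ independent of $a$. Put
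\[
M:=1+4(1+\rho)D^2,\qquad L:=\sigma+M\Lambda+2M^2,\qquad g:=\tfrac L2\|\cdot\|^2,\qquad h:=g-Mf.
\]
Then (H1) and (H2) hold, and $\phi=Mf$.

\smallskip
{\em Admissibility.} The exact step from $x^k$ leads to
\[
y^k=x^k-\tfrac ML\nabla f(x^k)=x^k+\tfrac{Mb_k}L(x^{k+1}-x^k).
\]
Thus $x^{k+1}=y^k+\lambda_kd^k$ with $\lambda_k\ge0$ and $\lambda_k\|d^k\|\le s_k$. Moreover,
\[
\phi(y^k)\ge\phi(x^k)-\tfrac{3M^2}{2L}\|\nabla f(x^k)\|^2\ge\phi(x^k)-s_k^2.
\]
So \eqref{LS} holds provided that
\begin{equation}\label{test}
M\big(f(x^{k+1})-f(x^k)\big)+(1+\rho)s_k^2\le\nu_k.
\end{equation}
If $t_k=1$ or $k$ is special, then $f$ decreases by at least $1/4$, and \eqref{test} follows from the choice of $M$.

If $t_k<1$, then \eqref{near} gives $f(x^{k+1})-f(x^k)\le3ae_k$ and $s_k^2\le Cae_k$, with $C$ independent of $a$. For small $a$, this proves \eqref{test} whenever $\nu_k\ge e_k/2$. Otherwise $\varepsilon_k\ge e_k/2$, and we use $w^k=\xi^k:=Lx^{k+1}$, $y^k:=x^{k+1}$, and $\lambda_k:=0$ instead. Since $\|w^k-\nabla h(x^k)\|\le Ls_k$, inequality \eqref{ball} gives $w^k\in\partial_{\varepsilon_k}h(x^k)$ for small $a$. Both restrictions on $a$ are independent of $k$.

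We have constructed a run in $B_0$ that visits $U$ infinitely often, and $\nabla\phi=Mp\ne0$ on $U$.
\end{proof}

Proposition~\ref{summable}, Theorems~\ref{main} and~\ref{necessary}, and Example~\ref{quad} together give the exact form of the criticality theorem for prescribed errors.

\begin{corollary}
Fix $n$, $\theta\in[0,\sigma)$, and sequences $\varepsilon_k\ge0$ and $\nu_k>0$. The accumulation points of all bounded runs are critical, for every program \eqref{P} satisfying {\rm(H1)} and {\rm(H2)}, if and only if
\[
\varepsilon_k+\nu_k\to0\quad\text{when }n\le2,\qquad\sum_k(\varepsilon_k+\nu_k)<\infty\quad\text{when }n\ge3.
\]
For the class of tame programs, and for that of piecewise $C^n$ programs, the necessary and sufficient condition is $\varepsilon_k+\nu_k\to0$ in every dimension.
\end{corollary}

Our final example shows that neither $r\ge n$ nor boundedness can be omitted from Theorem~\ref{main}.

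\begin{example}
Let $f$ be bounded below and have a Lipschitzian gradient. Suppose that $f(a)<f(q)<f(b)$, that $\nabla f(q)$ is a positive multiple of $q-a$, and that $a$ is joined to $b$ by paths on which $\sup\|\nabla f\|$ is arbitrarily small. Choose $M$ with
\[
M(f(b)-f(q))>\rho\|b-q\|^2,\qquad M(f(q)-f(a))>\rho\|q-a\|^2,
\]
and put $g:=\frac L2\|\cdot\|^2$ and $h:=g-Mf$ with $L$ large. In the $j$th cycle, take $\varepsilon_k=1/j$. By Lemma~\ref{path}, the run can move from $a$ to $b$ and then make an arbitrarily short step toward $q$. The choice of $M$ allows us to extend this step to $q$, and then to extend the exact step from $q$ to $a$. The noncritical point $q$ is thus visited infinitely often, although $\varepsilon_k\to0$ and the $\nu_k$ are arbitrary. Here are two such functions $f$.
\begin{enumerate}
\item Let $n\ge3$, and let $\gamma$ be an $s$-arc with $s\in(n-1,n)$. Proposition~\ref{ext}(iii) gives a $C^{n-1}$ function with $f(\gamma(t))=t$ and $\nabla f(\gamma(t))=0$. Put $a:=\gamma(0)$ and $b:=\gamma(1)$. Modify $f$ away from the arc so that it has compact support and equals $\frac12+\langle q-a,x-q\rangle$ near a point $q$. The resulting run is bounded, and the components are of class $C^{n-1}$.
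\item On $\R^2$, let $f(x):=x_2^2/\|x\|^2$ for $\|x\|\ge1$ and $f(x):=x_2^2(2-\|x\|^2)$ otherwise. Take $a=(2,0)$, $q=(1,1)$, and $b=(0,2)$. The paths go out along the first axis, follow a large quarter circle, and return along the second axis. The program is planar and semialgebraic, and the run is unbounded.
\end{enumerate}
\end{example}

\section{Conclusions}\label{s9}

We have extended the criticality theorem for InmBDCA to all tolerances $\theta<\sigma$ and, for bounded runs, to nonsummable and persistent errors. The accuracy of all accumulation points is controlled by the measure of the nearly critical values. This gives optimal exponents for tame and piecewise smooth programs, as well as necessary and sufficient conditions on the errors in every dimension.

Some questions remain. We have not treated the borderline tolerance $\theta=\sigma$. The lower bounds use the freedom, present in \cite{FMSS}, to choose large trial steps, and we do not know whether a fixed bound on these steps improves the exponents. Finally, the upper and lower bounds for piecewise $C^r$ programs differ by a factor $e^{o(1)}$, which may hide a logarithmic correction.

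\end{document}
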